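\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vt}{\vartheta}
\newcommand{\ul}{\underline}

\title{Efficient Weighted Least Squares Estimator for the Vasicek Model Driven by Sub-fractional or Unknown Self-similar Gaussian Processes from Discrete Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We consider drift estimation for the Vasicek model and its nonlinear versions from $n$ equidistant observations on $[0,1]$, when the noise level $\sigma$ is small. The noise is a sub-fractional Brownian motion with any Hurst parameter $H\in(0,1)$ or, more generally, an unknown member of a nonparametric class of self-similar Gaussian processes. First, we construct a weighted least squares estimator which uses neither $\sigma$, nor $H$, nor the covariance of the noise. Second, we prove that it is strongly consistent and asymptotically normal as $n\to\infty$ and $\sigma\to0$, with no relation between $n$ and $\sigma$. It attains the local asymptotic minimax bound for a statistician who knows the law of the noise and sees the whole path. Finally, for sub-fractional noise with $H>\frac12$, we show that ordinary least squares is inefficient in every direction, and that its loss is unbounded as $H\to1$.

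\vskip 2mm
\noindent\textbf{Keywords:} weighted least squares, Vasicek model, sub-fractional Brownian motion, strong consistency, asymptotic efficiency, adaptive estimation

\section{Introduction}

Vasicek (1977) described the short interest rate by the equation
\[
dX_t=(\mu+\theta X_t)\,dt+\sigma\,dB_t,
\]
where $B$ is a Brownian motion. When $\theta<0$ the drift pulls the process towards the level $-\mu/\theta$. The coefficients $\mu$ and $\theta$ have to be estimated from data.

To allow for memory, $B$ is often replaced by a fractional Brownian motion (fBm). For small fractional noise and a general drift, Nakajima and Shimizu (2022) proved local asymptotic normality (LAN) and the asymptotic normality of the maximum likelihood estimator; see also Nakajima (2024). That estimator requires the continuous path and the value of $H$.

Another choice is the sub-fractional Brownian motion (sub-fBm) $S^H$ of Bojdecki et al.\ (2004), which is self-similar but has non-stationary increments for $H\neq\frac12$. Kuang and Liu (2015) and Al-Harby et al.\ (2026) studied likelihood inference for a linear trend in sub-fractional noise, with known Hurst parameters and a growing time horizon. Ramirez-Gonzalez and Astudillo (2026) use neural networks to fit the dynamics together with the covariance of a weighted sub-fBm.

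For discrete observations and small noise, the closest results we know concern the ordinary least squares estimator (LSE). Zhang et al.\ (2020) treated the Vasicek model driven by $\sigma S^H$ with $H\in(\frac12,1)$. Their Theorems 3.1 and 4.2 give the consistency of the LSE and, if $n\sigma\to\infty$, its limit at rate $\sigma$. Nakajima, Nakamura and Shimizu (2022) obtained an almost sure limit for nonlinear drifts and fBm with any $H\in(0,1)$. They assume $n\sigma\to\infty$, and also $\sigma n^{1-H}\to0$ if $H\le\frac12$. Neither result addresses efficiency.

In this article we study the equation
\begin{equation}\label{model}
dX_t=b(X_t,\vt)\,dt+\sigma\,dG_t,\qquad X_0=x_0,\qquad \vt\in\R^d,\quad 0<\sigma\le1,
\end{equation}
observed at $t_i=i/n$, $0\le i\le n$. The sub-fractional Vasicek model is the case $\vt=(\mu,\theta)$, $b=\mu+\theta x$, $G=S^H$. We construct a weighted least squares estimator (WLSE), and our main result, Theorem \ref{main}, improves the above theorems in three ways.
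\begin{itemize}
\item It holds for all $H\in(0,1)$, with no condition linking $n$ and $\sigma$.
\item The limit covariance is the smallest possible, even for estimators that use the continuous path.
\item The law of $G$ is unknown. One estimator is efficient for every $G$ in an infinite-dimensional class which contains all sub-fBms and all fBms.
\end{itemize}
The third point is the main one. The optimal weights depend on the whole covariance of $G$, and we have only one path on a bounded interval. We learn the covariance from rescaled pieces of the residual path near $t=0$, where the noise dominates the error in the fitted drift. Proposition \ref{nec} shows that such adaptation can be impossible without self-similarity.

Several ingredients are known. The law of a self-similar Gaussian process with trivial germ is determined by its behaviour at small times (Picard (2011), Appendix C). Wu and Peng (2026) estimate $H$ through the Lamperti transform, and our criterion for $H$ is modelled on the local Whittle criterion (Robinson (1995)). We use a one-step correction, in the manner of Le Cam, of a minimum distance estimator (Kutoyants (1994)). We centre the data at the noise-free trajectory, as Guy et al.\ (2014) do for Brownian noise. Regression in the Cameron--Martin norm goes back to Parzen (1961), and the regularized inverse of an estimated covariance operator is taken from Carrasco and Florens (2000).

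Section 2 describes the noise and defines the WLSE. Section 3 proves strong consistency, and Section 4 gives the asymptotic distribution and its optimality. Section 5 compares the WLSE with the LSE.

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Inner products of vector functions are taken entrywise, and a kernel on $[0,1]^2$ is identified with its integral operator. The $\alpha$-H\"older norm on $[0,1]$ is $\|g\|_\alpha$. The $\gamma$-H\"older norm of $u\mapsto g(e^u)$ on $(-\infty,0]$ is $|g|_\gamma$. Both include the supremum norm.

Let $G$ be a continuous centred Gaussian process which is self-similar with index $H\in(0,1)$. Put $R(s,t)=\E G_sG_t$ and $v=R(1,1)$. The Lamperti transform $U(u)=e^{-Hu}G_{e^u}$ is stationary. We say that $G\in\cG$ if the covariance of $U$ is $r(u)=\frac1{2\pi}\int e^{i\xi u}f(\xi)\,d\xi$, where
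\begin{equation}\label{class}
c(1+|\xi|)^{-1-2\kappa}\le f(\xi)\le C(1+|\xi|)^{-1-2\kappa}
\end{equation}
for some $\kappa\in(0,1)$ and $c,C>0$. Every $H\in(0,1)$ and every even measurable $f$ satisfying \eqref{class} define a member of $\cG$. Throughout, $G\in\cG$, and we fix
\[
0<\alpha<\min(H,\kappa),\qquad \max(0,\kappa-\tfrac12)<\gamma<\kappa .
\]

By \eqref{class}, $\E|U(u)-U(u')|^2\le C\min(1,|u-u'|^{2\kappa})$. Hence, for $0<s<t\le1$,
\[
\E|G_t-G_s|^2\le Ct^{2H}\min\{1,(\log(t/s))^{2\kappa}\}\le C(t-s)^{2\min(H,\kappa)} .
\]
By Kolmogorov's criterion, $\|G\|_\alpha<\infty$, and the $\gamma$-H\"older norms $N_j$ of $U$ on $[-j-1,-j]$ have a common finite mean. Thus $|G|_\gamma\le C\sum_{j\ge0}e^{-Hj}N_j<\infty$ almost surely. By Fernique's theorem, $\|G\|_\alpha$ and $|G|_\gamma$ have Gaussian tails.

Since $\int(1+\xi^2)^{-1}\log f(\xi)\,d\xi>-\infty$, Karhunen's canonical representation applies (Dym and McKean (1976), Yazigi (2015)). It says the following. Let $K$ be the outer function on the right half-plane with $|K(i\xi)|^2=f(\xi)$ and $K>0$ on $(0,\infty)$. Then $K$ is the Laplace transform of a real $k\in L^2(0,\infty)$, and there is a Brownian motion $B$ such that
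\[
G_t=\int_0^tk_t(s)\,dB_s,\qquad k_t(s)=t^Hs^{-1/2}k(\log(t/s))\mathbf 1_{\{s<t\}}.
\]
Moreover $\{k_u:u\le t\}$ is total in $L^2(0,t)$, so $G$ and $B$ generate the same completed filtration $(\mathcal F_t)$. The map $(\cK\psi)(t)=\langle k_t,\psi\rangle$ is an isometry from $L^2(0,1)$ onto the Cameron--Martin space $\cH$ of $(G_t)_{t\le1}$.

\begin{lemma}\label{embed}
If $|g|_\gamma<\infty$, then $\int_0^\cdot g\,ds\in\cH$. The function $Ag=\cK^{-1}\int_0^\cdot g\,ds$ satisfies $\|Ag\|\le C|g|_\gamma$.
\end{lemma}
\begin{proof}
Put $p(u)=e^{-(1-H)|u|}g(e^{-|u|})$, $u\in\R$. In $L^2(\R)$, the norm of $p$ is at most $C|g|_\gamma$, and that of $p(\cdot+y)-p$ is at most $C|g|_\gamma y^\gamma$ for $0<y\le1$. Taking $y=2^{-j}$ and using Plancherel's identity, we get
\[
\int_{2^j\le|\xi|<2^{j+1}}|\hat p(\xi)|^2d\xi\le C2^{-2j\gamma}|g|_\gamma^2,\qquad j\ge0.
\]
As $2\kappa-1<2\gamma$, it follows that $\int(1+|\xi|)^{2\kappa-1}|\hat p|^2d\xi\le C|g|^2_\gamma$. By \eqref{class}, the function $\psi$ with Fourier transform $\hat p(\xi)/((H+i\xi)K(i\xi))$ has norm at most $C|g|_\gamma$ in $L^2(\R)$. For $u\le0$,
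\[
(k*\psi)(u)=\int_{-\infty}^ue^{-H(u-y)}p(y)\,dy=e^{-Hu}\int_0^{e^u}g(s)\,ds .
\]
Therefore $Ag(s)=s^{-1/2}\psi(\log s)$, and $\|Ag\|^2=\int_{-\infty}^0\psi^2du$.
\end{proof}

The sub-fBm has covariance $s^{2H}+t^{2H}-\frac12\{|s-t|^{2H}+(s+t)^{2H}\}$. Its Volterra representation is known (Dzhaparidze and van Zanten (2004)); we derive the form that we need. Put
\[
a_H=\frac{2^{2H-1}}{\Gamma(1+2H)\sin\pi H},\qquad \omega_p=\frac{p\,\Gamma((1+p)/2)}{\Gamma(1-H+p/2)} .
\]

\begin{lemma}\label{sub}
For every $H\in(0,1)$, the sub-fBm and the fBm belong to $\cG$, with $\kappa=H$. For the sub-fBm and $p\ge1$,
\begin{equation}\label{powers}
(\cK^{-1}t^p)(s)=a_H^{1/2}\,\omega_p\,s^{p-H-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $0<\operatorname{Re}z<2$ we have the classical integral
\[
M(z)=\int_0^\infty\frac{1-\cos y}{y^{1+z}}\,dy=\frac{\pi}{2\Gamma(1+z)\sin(\pi z/2)}=\frac{\sqrt\pi\,\Gamma(1-z/2)}{2^z\,z\,\Gamma((1+z)/2)} .
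\]
Comparing covariances shows that, in law,
\begin{equation}\label{spec}
S^H_t=M(2H)^{-1/2}\int_0^\infty(1-\cos ty)\,y^{-H-1/2}\,dW_y ,
\end{equation}
where $W$ is a Brownian motion. After the substitution $y=e^x$, the process $U$ is a moving average with kernel $M(2H)^{-1/2}(1-\cos e^x)e^{-Hx}$. Hence $f(\xi)=|M(H+i\xi)|^2/M(2H)=|K_0(i\xi)|^2$, where
\[
K_0(w)=a_H^{-1/2}\,\frac{\Gamma(1+(w-H)/2)}{(H+w)\,\Gamma((1+H+w)/2)} .
\]
By Stirling's formula, the analytic function $(1+w)^{H+1/2}K_0(w)$ is bounded and bounded away from zero on $\operatorname{Re}w\ge0$. This proves \eqref{class}, and it shows that $K_0$ is outer, so that $K=K_0$. A change of variables gives $\cK(s^{p-H-1/2})=K(p-H)\,t^p$, which is \eqref{powers}.

The fBm is $2^{-1/2}$ times the sum of \eqref{spec} and an independent integral of the same form with $\sin ty$ in place of $1-\cos ty$. For $0<\operatorname{Re}z<1$ we have $\int_0^\infty y^{-1-z}\sin y\,dy=M(z)\tan(\pi z/2)$. So the spectral density is multiplied by $\frac12(1+|\tan(\pi(H+i\xi)/2)|^2)$, which is bounded above and below.
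\end{proof}

We turn to the drift. Let $x^\vt$ solve \eqref{model} with $\sigma=0$, let $\vt_0$ be the true value, and put
\[
\dot b=\partial_\vt b,\qquad D_\vt(t)=\int_0^t\dot b(x_s^\vt,\vt)\,ds,\qquad D=D_{\vt_0}.
\]
We assume the following.
\begin{itemize}
\item[(A1)] $b\in C^2(\R\times\R^d)$, and $\partial_xb$ is bounded on $\R\times\Theta'$ for each compact $\Theta'$.
\item[(A2)] $\vt_0$ is interior to a given compact set $\Theta$, and $x^\vt\ne x^{\vt_0}$ for $\vt\in\Theta\setminus\{\vt_0\}$. The $d$ coordinates of $D$ are linearly independent functions.
\end{itemize}
In the Vasicek model, $x_t^{\vt_0}=x_0+\beta\int_0^te^{\theta_0s}ds$ with $\beta=\mu_0+\theta_0x_0$. Both assumptions then hold for any compact neighbourhood $\Theta$ of $\vt_0$, provided that $\beta\ne0$. The sign of $\theta_0$ is arbitrary.

By Lemma \ref{embed} we may define
\[
\phi=\cK^{-1}D,\qquad I=\int_0^1\phi\phi^\top ds=\langle D,D^\top\rangle_{\cH},\qquad \Delta=\int_0^1\phi\,dB\sim N(0,I).
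\]
The matrix $I$ is positive definite by (A2), and $\E[\Delta G_t]=D(t)$.

The WLSE is defined in four steps. Let $n\ge2$, $\ul t=\lfloor nt\rfloor/n$ and $L=\frac13\log n$.

\emph{Step 1: a preliminary estimator.} Let $\tilde\vt$ be a measurable minimizer of $\max_i|X_{t_i}-x^\vt_{t_i}|$ over $\Theta$. In the Vasicek model one can do without $\Theta$ and take instead, with $\tau=\lfloor n/2\rfloor/n$,
\begin{equation}\label{pilot}
\tilde\theta=\frac1\tau\log\frac{X_{2\tau}-X_\tau}{X_\tau-x_0},\qquad
\tilde\mu=\frac{X_\tau-x_0}{\int_0^\tau e^{\tilde\theta s}ds}-\tilde\theta x_0 .
\end{equation}

\emph{Step 2: residuals.} With $\tilde x=x^{\tilde\vt}$ and $\tilde D=D_{\tilde\vt}$, put
\[
Z(t)=X_{\ul t}-\tilde x_{\ul t}-\int_0^{\ul t}\big[b(X_{\ul s},\tilde\vt)-b(\tilde x_{\ul s},\tilde\vt)\big]ds .
\]
This step function depends only on the observations.

\emph{Step 3: the covariance of the noise.} Put
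\[
V(h)=\frac1L\int_L^{2L}e^{2hu}Z(e^{-u})^2du .
\]
Let $\hat H$ be the smallest minimizer of $n^{-h}V(h)$ on $[0,1]$, let $\hat V=V(\hat H)$, and put
\[
\hat R(s,t)=\frac1{L\hat V}\int_L^{2L}e^{2\hat Hu}Z(e^{-u}s)Z(e^{-u}t)\,du .
\]

\emph{Step 4: weighted least squares.} Put $\lambda=L^{-1/10}+\|Z\|^{1/4}$ and $\hat Q=(\hat R+\lambda)^{-1}$. We minimize the contrast $\langle Z-\tilde D^\top a,\hat Q(Z-\tilde D^\top a)\rangle$ over $a\in\R^d$ and add the minimizer to $\tilde\vt$. This gives
\begin{equation}\label{wlse}
\hat\vt=\tilde\vt+\hat I^{-1}\langle\tilde D,\hat QZ\rangle,\qquad \hat I=\langle\tilde D,\hat Q\tilde D^\top\rangle .
\end{equation}
If one of these expressions is undefined, we set $\hat\vt=0$. The proofs show that, almost surely, this does not happen for large $n$ and small $\sigma$.

\section{The Consistency of the Weighted Least Squares Estimator}

All limits are taken as $n\to\infty$ and $\sigma\to0$ in an arbitrary manner. For the efficiency statement we need some uniformity. We therefore let the data be generated by any $\vt$ with $|\vt-\vt_0|\le\sqrt\sigma$, using the same path of $G$ for all $n,\sigma,\vt$.

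\begin{theorem}\label{cons}
Let $G\in\cG$ and assume (A1) and (A2). Almost surely, uniformly in $|\vt-\vt_0|\le\sqrt\sigma$,

(1) $\hat\vt-\vt=O(\sigma)$;

(2) $\hat H\to H$, $\hat V/\sigma^2\to v$, $\hat R\to R/v$ in $L^2([0,1]^2)$, and $\hat I\to vI$.
\end{theorem}

The proof rests on four lemmas and a proposition. In this section the path of $G$ is fixed outside a null set. Constants, including those in $O(\cdot)$, may depend on this path but not on $n,\sigma,\vt$. The bounds hold for $n$ large and $\sigma$ small enough.

\begin{lemma}\label{prelim}
Both preliminary estimators satisfy $\tilde\vt-\vt=O(\sigma)$.
\end{lemma}
\begin{proof}
Gronwall's inequality gives $\|X-x^\vt\|_\infty\le C\sigma$. The map in \eqref{pilot} returns $\vt$ when it is applied to $(x^\vt_\tau,x^\vt_{2\tau})$. Since $\beta\ne0$, it is Lipschitz near $(x^{\vt_0}_\tau,x^{\vt_0}_{2\tau})$, uniformly in $\tau\in[\frac13,\frac12]$. This proves the claim for \eqref{pilot}.

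The minimum distance estimator satisfies
\begin{equation}\label{md}
\max_i|x^{\tilde\vt}_{t_i}-x^\vt_{t_i}|\le2C\sigma .
\end{equation}
Suppose that $|\tilde\vt-\vt|/\sigma\to\infty$ along some sequence. Along a subsequence, $\tilde\vt\to\vt'\in\Theta$ and $(\tilde\vt-\vt)/|\tilde\vt-\vt|$ tends to a unit vector $a$. By \eqref{md}, $x^{\vt'}=x^{\vt_0}$, so $\vt'=\vt_0$. Dividing \eqref{md} by $|\tilde\vt-\vt|$, we find that $y_t=a^\top\partial_\vt x_t^{\vt_0}$ vanishes identically. But $y'=\partial_xb(x^{\vt_0},\vt_0)y+a^\top D'$. Hence $a^\top D=0$, contrary to (A2).
\end{proof}

\begin{lemma}\label{resid}
Put $z=Z/\sigma$ and $\eta=(\tilde\vt-\vt)/\sigma$. Then

(i) $|z(t)-G_{\ul t}|\le Ct$ for $t\in[0,1]$;

(ii) $z=G-\tilde D^\top\eta+\rho$ with $\|\rho\|_\infty=O(\sigma+n^{-\alpha})$, and $\|\tilde D-D\|_\infty=O(\sqrt\sigma)$;

(iii) $c\le\|z\|\le C$ for some $c>0$.
\end{lemma}
\begin{proof}
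Let $Y=X-\tilde x$. By Lemma \ref{prelim}, $\|Y\|_\infty=O(\sigma)$. The derivative of $Y-\sigma G$ is $b(X,\vt)-b(\tilde x,\tilde\vt)=O(\sigma)$, so $\|Y\|_\alpha=O(\sigma)$. Since $b\in C^2$, the function
\[
q=b(X,\tilde\vt)-b(\tilde x,\tilde\vt)=Y\int_0^1\partial_xb(\tilde x+aY,\tilde\vt)\,da
\]
also satisfies $\|q\|_\alpha=O(\sigma)$. The definition of $Z$ gives
\[
Z(t)=\sigma G_{\ul t}+\int_0^{\ul t}\big[b(X_s,\vt)-b(X_s,\tilde\vt)\big]ds+\int_0^{\ul t}(q_s-q_{\ul s})\,ds .
\]
The first integrand equals $-\sigma\dot b(\tilde x_s,\tilde\vt)^\top\eta+O(\sigma^2)$, and the second is $O(\sigma n^{-\alpha})$. This proves (i). Together with $|G_t-G_{\ul t}|\le Cn^{-\alpha}$ and $\tilde\vt-\vt_0=O(\sqrt\sigma)$, it also proves (ii).

By (ii), $\|z\|$ is bounded and is at least $\operatorname{dist}(G,\operatorname{span}D)-o(1)$, the distance being taken in $L^2(0,1)$. The operator $R$ has infinite rank because $\cH$ is infinite-dimensional. So there is $\psi\perp\operatorname{span}D$ for which $\langle G,\psi\rangle$ is a nondegenerate Gaussian variable. Hence the distance is almost surely positive.
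\end{proof}

The discretization error in $Z$ thus carries a factor $\sigma$. This is why no condition linking $n$ and $\sigma$ will be needed.

For $u\ge0$ and $t\in[0,1]$ put $G^u(t)=e^{Hu}G_{e^{-u}t}$. Let
\[
\Xi_u=\big(G^u\otimes G^u-R,\ G^u(1)^2-v\big),
\]
regarded as an element of the Hilbert space $L^2([0,1]^2)\times\R$, whose norm we denote by $|\cdot|$.

\begin{lemma}\label{lln}
Almost surely, $\|G^u\|_\alpha\le C(1+u)^{1/24}$ for all $u\ge0$, and $|\int_0^T\Xi_u\,du|=O(T^{3/4})$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Each $G^u$ has the law of $G$, and $\|G^u\|_\alpha\le e\|G^j\|_\alpha$ for $j\le u\le j+1$. All moments of $\|G\|_\alpha$ are finite, so the Borel--Cantelli lemma gives the first bound.

We have $G^u(s)=s^HU(\log s-u)$. Put $y=u-u'$ and $l=\log(s/t)$. By the formula for Gaussian fourth moments, the covariance of $G^u(s)G^u(t)$ and $G^{u'}(s)G^{u'}(t)$ is
\[
(st)^{2H}\big[r(y)^2+r(y+l)\,r(y-l)\big].
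\]
The integral of its absolute value over $y\in\R$ is at most $2\int r^2$, which is finite because $f\in L^2(\R)$. Hence $\E|\int_0^T\Xi_u\,du|^2\le CT$ with a deterministic $C$.

For $T_j=j^3$, Chebyshev's inequality gives $P(|\int_0^{T_j}\Xi_u\,du|>T_j^{3/4})\le Cj^{-3/2}$, which is summable. By the first bound, $\int_{T_j}^{T_{j+1}}|\Xi_u|\,du\le Cj^2j^{1/4}=CT_j^{3/4}$. The second claim follows.
\end{proof}

\begin{proposition}\label{cov}
We have $\hat H-H=O(L^{-5/4})$, $\hat V/\sigma^2-v=O(L^{-1/4})$, and $\hat R-R/v=O(L^{-1/4})$ in $L^2([0,1]^2)$.
\end{proposition}
\begin{proof}
Put $z^u(t)=e^{Hu}z(e^{-u}t)$. For $u\in[L,2L]$ we have $n^{1/3}\le e^u\le n^{2/3}$. So Lemmas \ref{resid}(i) and \ref{lln} give, for some $c>0$,
\[
\|z^u-G^u\|_\infty\le\|G^u\|_\alpha(e^u/n)^\alpha+Ce^{-(1-H)u}=O(n^{-c}).
\]
Let $w(a)$ be $e^{ya}$ or $ae^{ya}$, with $|y|\le1$. We replace $z^u$ by $G^u$, integrate by parts and apply Lemma \ref{lln}. Uniformly in $y$, this yields
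\begin{equation}\label{avg}
\frac1L\int_L^{2L}w\Big(\frac uL-\frac32\Big)\big(z^u\otimes z^u,\ z^u(1)^2\big)\,du=(R,v)\int_{-1/2}^{1/2}w(a)\,da+O(L^{-1/4}).
\end{equation}
Now put $y=2L(h-H)$ and $F(y)=L^{-1}\int_L^{2L}e^{y(u/L-3/2)}z^u(1)^2du$. Then
\[
V(h)=\sigma^2e^{3y/2}F(y),\qquad n^{-h}V(h)=\sigma^2n^{-H}F(y).
\]
For large $n$ the range of $y$ contains $[-1,1]$. The function $F$ is convex, and by \eqref{avg}
\[
F'(y)=v\int_{-1/2}^{1/2}a\sinh(ya)\,da+O(L^{-1/4}),\qquad |y|\le1.
\]
The integral has the sign of $y$ and modulus at least $|y|/12$. Hence the minimizer $\hat y=2L(\hat H-H)$ is $O(L^{-1/4})$. Finally, apply \eqref{avg} with $w(a)=e^{\hat ya}$. The second component of its left side is $e^{-3\hat y/2}\hat V/\sigma^2$, and the ratio of the two components is $\hat R$.
\end{proof}

\begin{lemma}\label{abel}
Let $Q_\varepsilon=(R/v+\varepsilon)^{-1}$. As $\varepsilon\downarrow0$, we have $\langle D,Q_\varepsilon D^\top\rangle\to vI$ and, almost surely, $\langle D,Q_\varepsilon G\rangle\to v\Delta$.
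\end{lemma}
\begin{proof}
Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $R$, with orthonormal eigenfunctions $e_j$. The functions $\sqrt{\nu_j}\,e_j$ form an orthonormal basis of $\cH$. So $D=\sum d_j\sqrt{\nu_j}\,e_j$ with $d_j\in\R^d$, and $I=\sum d_jd_j^\top$.

The variables $\zeta_j=\langle G,e_j\rangle/\sqrt{\nu_j}$ are independent and standard normal. They span the Gaussian space of $(G_t)_{t\le1}$, and $\E[\Delta\zeta_j]=d_j$. Hence $\Delta=\sum d_j\zeta_j$, and the series converges almost surely. With $c_j=\nu_j/(\nu_j+v\varepsilon)$,
\[
\langle D,Q_\varepsilon D^\top\rangle=v\sum_jc_jd_jd_j^\top,\qquad \langle D,Q_\varepsilon G\rangle=v\sum_jc_jd_j\zeta_j .
\]
The numbers $c_j\in[0,1]$ decrease in $j$, and each tends to $1$. The first limit follows by dominated convergence. Summation by parts gives
\[
\Big|\sum_{j\ge m}c_jd_j\zeta_j\Big|\le\sup_{m'\ge m}\Big|\sum_{j=m}^{m'}d_j\zeta_j\Big|\qquad\text{for all }\varepsilon>0.
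\]
So the second limit holds on the event where $\sum d_j\zeta_j$ converges to $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
By Lemma \ref{resid}(iii), $\lambda\to0$ and $\lambda\ge\max(L^{-1/10},c\sigma^{1/4})$. Both $\hat R$ and $R$ are positive semidefinite, so $\hat Q$ and $Q_\lambda$ have operator norm at most $1/\lambda$. The resolvent identity, Proposition \ref{cov} and Lemma \ref{resid}(ii) give
\begin{gather*}
\|\hat Q-Q_\lambda\|_{\rm op}\le\lambda^{-2}\|\hat R-R/v\|_{\rm op}=O(L^{-1/20}),\\
\lambda^{-1}\big(\|\tilde D-D\|+\|\rho\|\big)=O(\sigma^{1/4}+L^{1/10}n^{-\alpha}).
\end{gather*}
The null set in Lemma \ref{abel} does not depend on $\varepsilon$, so we may take $\varepsilon=\lambda$. We obtain
\begin{equation}\label{limits}
\begin{gathered}
\hat I=\langle D,Q_\lambda D^\top\rangle+o(1)\to vI,\\
\langle\tilde D,\hat Q(G+\rho)\rangle=\langle D,Q_\lambda G\rangle+o(1)\to v\Delta .
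\end{gathered}
\end{equation}
With Proposition \ref{cov}, this proves (2). When we insert Lemma \ref{resid}(ii) in \eqref{wlse}, the preliminary error $\eta$ cancels:
\begin{equation}\label{expansion}
\sigma^{-1}(\hat\vt-\vt)=\hat I^{-1}\langle\tilde D,\hat Q(G+\rho)\rangle .
\end{equation}
Now (1) follows from \eqref{limits}.
\end{proof}

\section{Asymptotic Distribution and Efficiency of the WLSE}

Let $P_\vt^\sigma$ be the law of the whole path $(X_t)_{t\le1}$. We first compute its likelihood ratio. In this section constants are deterministic.

\begin{lemma}\label{girs}
Assume (A1), and assume that $\partial_x\dot b$ is bounded for $x\in\R$ and $\vt$ near $\vt_0$. There is $\delta>0$ such that $P^\sigma_\vt$ and $P^\sigma_{\vt_0}$ are equivalent whenever $|\vt-\vt_0|\le\delta$ and $\sigma\le1$. If $X$ is the solution with parameter $\vt_0$, then
\[
\log\frac{dP^\sigma_\vt}{dP^\sigma_{\vt_0}}(X)=\int_0^1Ag\,dB-\frac12\|Ag\|^2,\qquad g_t=\frac{b(X_t,\vt)-b(X_t,\vt_0)}\sigma .
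\]
\end{lemma}
\begin{proof}
By Gronwall's inequality, $X-\sigma G$ is Lipschitz with constant $C(1+\sigma\|G\|_\infty)$. Hence $|X|_\gamma\le C(1+\sigma|G|_\gamma)$. The Lipschitz constant of $b(\cdot,\vt)-b(\cdot,\vt_0)$ and its absolute value at $0$ are at most $C|\vt-\vt_0|$. Therefore
\begin{equation}\label{gbound}
|g|_\gamma\le C|\vt-\vt_0|\,(\sigma^{-1}+|G|_\gamma).
\end{equation}
For $u\le t$, the variable $\langle k_u,Ag\rangle=\int_0^ug\,ds$ is $\mathcal F_t$-measurable. These $k_u$ are total in $L^2(0,t)$, so $\int_0^\cdot Ag\,ds$ is adapted. Its left derivative is a progressively measurable version of $Ag$.

By Lemma \ref{embed}, \eqref{gbound} and the Gaussian tail of $|G|_\gamma$, Novikov's condition $\E\exp(\frac12\|Ag\|^2)<\infty$ holds for a small $\delta$ independent of $\sigma$. Let $P'$ have density $\exp(\int_0^1 Ag\,dB-\frac12\|Ag\|^2)$. By Girsanov's theorem, $B'=B-\int_0^\cdot Ag\,ds$ is a Brownian motion under $P'$. Hence
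\[
G'_t=\int_0^tk_t\,dB'=G_t-\int_0^tg\,ds
\]
has, under $P'$, the original law of $G$. The process $X$ solves \eqref{model} with parameter $\vt$ and noise $G'$, so its law under $P'$ is $P^\sigma_\vt$. The density is positive. It is a function of $X$, because $X$ determines $G$ and hence $B$.
\end{proof}

\begin{theorem}\label{main}
Let $G\in\cG$ and assume (A1) and (A2). This includes the Vasicek model driven by a sub-fBm with any $H\in(0,1)$ and $\mu_0+\theta_0x_0\ne0$. Let $n\to\infty$ and $\sigma\to0$ in an arbitrary manner.

(1) Almost surely, uniformly in $|\vt-\vt_0|\le\sqrt\sigma$,
\begin{gather*}
\sigma^{-1}(\hat\vt-\vt)\to I^{-1}\Delta\sim N(0,I^{-1}),\\
(\hat I/\hat V)^{1/2}(\hat\vt-\vt)\to I^{-1/2}\Delta\sim N(0,\mathrm{Id}).
\end{gather*}

(2) The continuously observed model is LAN: if $h_\sigma\to h$ in $\R^d$, then under $\vt_0$
\[
\log\frac{dP^\sigma_{\vt_0+\sigma h_\sigma}}{dP^\sigma_{\vt_0}}(X)\to h^\top\Delta-\frac12h^\top Ih\quad\text{in probability}.
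\]

(3) Let $\ell\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. Let $T$ be any estimator, which may use the whole path, $\sigma$ and the law of $G$. Then
\[
\lim_{N\to\infty}\ \liminf_{n\to\infty,\,\sigma\to0}\ \sup_{|\vt-\vt_0|\le N\sigma}\E_\vt\,\ell\big(\sigma^{-1}(T-\vt)\big)\ \ge\ \E\,\ell(I^{-1}\Delta),
\]
and equality holds for $T=\hat\vt$.
\end{theorem}
\begin{proof}
Part (1) follows from \eqref{limits}, \eqref{expansion} and $\hat V/\sigma^2\to v$.

For (2), suppose first that $\partial_x\dot b$ is bounded as in Lemma \ref{girs}, and take $\vt=\vt_0+\sigma h_\sigma$ there. Almost surely, $g$ converges uniformly to $g^0=h^\top\dot b(x^{\vt_0},\vt_0)$. Inequality \eqref{gbound} also holds with an exponent $\gamma'\in(\gamma,\kappa)$, so $|g-g^0|_{\gamma'}$ stays bounded. By interpolation,
\[
|g-g^0|_\gamma\le C\|g-g^0\|_\infty^{1-\gamma/\gamma'}|g-g^0|_{\gamma'}^{\gamma/\gamma'}\to0 .
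\]
Lemma \ref{embed} gives $\|Ag-h^\top\phi\|\to0$ almost surely. Hence $\int_0^1 Ag\,dB\to h^\top\Delta$ in probability, and (2) follows.

In general, replace $b$ by $\chi(x)b(x,\vt)$, where $\chi$ is smooth, has compact support, and equals $1$ near the range of $x^{\vt_0}$. This does not change $I$ or $\Delta$. Under either parameter, the original and modified solutions coincide with probability tending to one, so their laws are at total variation distance $o(1)$. Let $p,q$ be densities of the two original laws and $p',q'$ densities of the modified ones. Then $p'/p\to1$ and $(q-q')/p\to0$ in $L^1(P^\sigma_{\vt_0})$. So $q/p$, the density of the absolutely continuous part, has the same limit as $q'/p'$.

The inequality in (3) is the H\'ajek--Le Cam local asymptotic minimax theorem, which holds for every LAN family with nonsingular information (van der Vaart and Wellner (1996), Theorem 3.11.5). Equality for $\hat\vt$ follows from the uniformity in (1) and dominated convergence.
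\end{proof}

The second limit in (1) gives confidence ellipsoids that are computed from the data alone. We next show that neither the condition $\mu_0+\theta_0x_0\neq0$ nor self-similarity can simply be omitted. The former is not stated by Zhang et al.\ (2020), but it is needed there too.

\begin{proposition}\label{nec}
(1) In the Vasicek model with $\mu=-\theta x_0$, no estimator based on $(X_t)_{t\le1}$ is consistent for every $\theta$ in an open interval as $\sigma\to0$.

(2) Assume (A1) and (A2). Let $T$ be any estimator such that $\sigma^{-1}(T-\vt_0)\to I^{-1}\Delta$ in probability when the noise is $G$. Let $\psi\in\cH$ satisfy
\[
w=I^{-1}\langle D,\psi\rangle_\cH\ne0,\qquad d_\psi=\operatorname{dist}_\cH(\psi,\operatorname{span}D)>0.
\]
Replace the noise by $G'=G+\zeta\psi$, where $\zeta$ is an independent standard normal variable. Then the limit covariance of $\sigma^{-1}(T-\vt_0)$ is $I^{-1}+ww^\top$, whereas another estimator attains $I^{-1}+ww^\top/(1+d_\psi^2)$.
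\end{proposition}
\begin{proof}
(1) The process $Y=(X-x_0)/\sigma$ solves $dY=\theta Y\,dt+dG$, so its law does not depend on $\sigma$. By Lemma \ref{girs}, these laws are equivalent for two close values of $\theta$. A sequence of statistics cannot have different limits in probability under two fixed equivalent laws.

(2) For fixed $a$, the law of $G+a\psi$ is equivalent to that of $G$ by the Cameron--Martin theorem, and the shift changes $I^{-1}\Delta$ into $I^{-1}\Delta+aw$. Conditioning on $\zeta$, we get $\sigma^{-1}(T-\vt_0)\to I^{-1}\Delta+\zeta w$ in probability under the noise $G'$.

The Cameron--Martin space of $G'$ is $\cH$, with squared norm
\[
\min_a\big(\|h-a\psi\|_\cH^2+a^2\big)=\|h\|_\cH^2-\frac{\langle h,\psi\rangle_\cH^2}{1+\|\psi\|^2_\cH}.
\]
The Gram matrix of $D$ in this norm is $I'=I-Iww^\top I/(1+\|\psi\|_\cH^2)$. Lemmas \ref{prelim}, \ref{resid} and \ref{abel} use only that the noise is Gaussian and H\"older continuous, with an infinite-dimensional Cameron--Martin space containing $D$. So \eqref{wlse}, with the true covariance of $G'$ in place of $\hat R$, has limit covariance $(I')^{-1}$. Since $d_\psi^2=\|\psi\|^2_\cH-w^\top Iw$, the Sherman--Morrison formula gives $(I')^{-1}=I^{-1}+ww^\top/(1+d_\psi^2)$.
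\end{proof}

\section{Comparison with the LSE}

We return to the Vasicek model with $G=S^H$ and $\beta=\mu_0+\theta_0x_0\ne0$, and write $x_t=x_t^{\vt_0}$. Here
\[
D(t)=\Big(t,\ x_0t+\beta\sum_{p\ge2}\theta_0^{p-2}t^p/p!\Big)^\top.
\]
Since $\omega_p\le Cp^2$ uniformly in $H$, we may apply \eqref{powers} term by term. For every $H\in(0,1)$, the information $I=\int_0^1\phi\phi^\top ds$ is thus given explicitly by
\begin{equation}\label{info}
\phi(s)=a_H^{1/2}s^{1/2-H}\begin{pmatrix}\omega_1\\ x_0\omega_1+m_H(s)\end{pmatrix},\qquad
m_H(s)=\beta\sum_{p\ge2}\frac{\omega_p\theta_0^{p-2}}{p!}s^{p-1}.
\end{equation}
For $H>\frac12$, the limit of the LSE in Theorem 4.2 of Zhang et al.\ (2020) can be written as
\[
\Lambda=J^{-1}\int_0^1(1,x_t)^\top dS^H_t,\qquad J=\int_0^1(1,x_t)^\top(1,x_t)\,dt .
\]
Let $\Sigma$ be the covariance matrix of $\Lambda$.

\begin{theorem}\label{compare}
(1) For every $H\in(\frac12,1)$, the matrix $\Sigma-I^{-1}$ is positive definite.

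(2) Let $a=(1,x_0)^\top$, which corresponds to the parameter $\mu+\theta x_0$. As $H\uparrow1$,
\[
a^\top I^{-1}a\sim2\pi^2(1-H)^2,\qquad a^\top\Sigma a\ge c(1-H)
\]
for some $c>0$. So the ratio of the asymptotic variances of the LSE and the WLSE tends to infinity.
\end{theorem}
\begin{proof}
For $a\in\R^2$ put $g(t)=a^\top J^{-1}(1,x_t)^\top$. This function does not depend on $H$, and
\[
a^\top\Lambda=\int_0^1g\,dS^H=g(1)S^H_1-\int_0^1g'(s)S^H_s\,ds.
\]

(1) From $\E[\Delta S^H_t]=D(t)$ we get $\E[\Lambda\Delta^\top]=\mathrm{Id}$. Hence $\Sigma-I^{-1}$ is the covariance of $\Lambda-I^{-1}\Delta$. Suppose that $a^\top(\Sigma-I^{-1})a=0$. Then $\E[S^H_t\,a^\top\Lambda]=a^\top I^{-1}D(t)$ is smooth on $[0,1]$. On the other hand, the covariance of $S^H$ gives
\begin{align*}
\E[S^H_t\,a^\top\Lambda]={}&g(0)t^{2H}-\tfrac12g(1)\big[(1-t)^{2H}+(1+t)^{2H}\big]\\
&+\tfrac12\int_0^1g'(s)\big[|t-s|^{2H}+(t+s)^{2H}\big]ds+\text{const}.
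\end{align*}
As $1<2H<2$, the integral belongs to $C^2[0,1]$, while the second derivatives of $t^{2H}$ and $(1-t)^{2H}$ are unbounded at $0$ and $1$ respectively. Hence $g(0)=g(1)=0$. Since $x_1\ne x_0$, this forces $a=0$.

(2) By \eqref{info}, the information matrix for $(\mu+\theta x_0,\theta)$ is $a_H$ times the matrix with diagonal entries $\omega_1^2/(2-2H)$ and $\int_0^1s^{1-2H}m_H^2\,ds$, and off-diagonal entry $\omega_1\int_0^1s^{1-2H}m_H\,ds$. We have $|m_H(s)|\le Cs$, and $m_H$ converges to a nonzero function as $H\uparrow1$. So the off-diagonal entry is bounded, and the second diagonal entry has a positive limit. Also $\omega_1^2\to1/\pi$ and $a_H\sim1/(\pi(1-H))$. Therefore
\[
a^\top I^{-1}a\sim\frac{2-2H}{a_H\omega_1^2}\sim2\pi^2(1-H)^2 .
\]
Put $g_*(y)=\int_0^1g(t)\sin(ty)\,dt$, which is a nonzero entire function. By \eqref{spec},
\[
a^\top\Sigma a=\frac1{M(2H)}\int_0^\infty g_*(y)^2y^{1-2H}dy\ge\frac1{M(2H)}\int_0^1g_*(y)^2y\,dy .
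\]
It remains to note that $1/M(2H)\sim4(1-H)$.
\end{proof}

As an illustration, take $x_0=0$, $\mu_0=1$ and $\theta_0=0$. Then
\[
\Lambda=\Big(6\int_0^1S^H_tdt-2S^H_1,\ \ 6S^H_1-12\int_0^1S^H_tdt\Big)^\top,
\]
and by \eqref{info} the diagonal entries of $I^{-1}$ are
\[
\frac{(2-2H)(3-2H)^2\,\Gamma(\frac32-H)^2}{a_H},\qquad \frac{4(4-2H)(3-2H)^2\,\Gamma(2-H)^2}{\pi a_H}.
\]
Table 1 lists the resulting variances. They are values of these formulas, not simulation results.

\begin{table}[ht]
\centering
\caption{Asymptotic variances of the LSE and the WLSE}
\begin{tabular}{c|c|c|c|c}
\hline
$H$ & 0.65 & 0.75 & 0.85 & 0.99\\ \hline
$\mu$, LSE & 2.28 & 1.42 & 0.744 & 0.0406\\
$\mu$, WLSE & 2.11 & 1.12 & 0.420 & 0.00197\\ \hline
$\theta$, LSE & 7.02 & 4.51 & 2.47 & 0.148\\
$\theta$, WLSE & 6.66 & 3.91 & 1.86 & 0.0827\\ \hline
\end{tabular}
\end{table}

\section*{\normalsize Conclusion and future work}

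Theorems \ref{cons} and \ref{main} show that, to first order, drift estimation under small noise from the class $\cG$ loses nothing from discrete sampling or from ignorance of the noise law. Theorem \ref{compare} measures the gain over ordinary least squares. These results are asymptotic and hold for each fixed $G$. The covariance is learned from about $\log n$ scales, so the limit may be approached slowly, and we have not optimized $\lambda$. Finite-sample tuning, convergence of moments and non-Gaussian self-similar noise are left for future work.

\end{document}
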